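# Row Sums Count the Row Classes of Every Dense Exchangeable Binary Matrix, but Identify Only the Obvious Pattern Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures that fit a latent block model from the marginals of a binary matrix assume that different classes have different expected sums. We show that this assumption is not needed to count the classes. An estimator that uses only the row sums of one matrix is consistent for the number of row classes, finite or infinite, under every fixed (dense) latent position model, as soon as both dimensions diverge. It yields a test of finite-sample level that is consistent against every such model with more row classes. We then describe what else the marginals identify. The laws of the row sums at all sizes identify every block model. Over all latent position models, however, a polynomial in pattern densities is identified only if it is a polynomial in finitely many row-sum probabilities. The analogue holds for the edge counts of random graphs: their laws determine the density of a connected graph if and only if it is complete or lacks a single edge. Finally, a continuum of inequivalent binary models share both the laws of their row sums and the laws of their column sums, taken separately.

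**Keywords:** Latent Block Model · Marginals · Model Selection · Identifiability · Graphon

## 1 Introduction

The Latent Block Model (LBM) of Govaert and Nadif [14] explains a binary $n\times d$ matrix by a partition of its rows and a partition of its columns. Fitting it by likelihood is costly. Following the degree-based method of [5] for the Stochastic Block Model, Brault and Channarond [3] showed that the marginals can suffice. Their *Largest Gaps* algorithm sorts the row sums and cuts at the large gaps, then does the same for the columns. It is consistent when the classes have distinct expected sums, $\log n=o(d)$ and $\log d=o(n)$. They conclude that the marginals should also serve to check the model, and they leave the fit of a mixture to the row sums as future work.

Other consistent procedures for selecting or testing the number of classes need the individual entries [17, 21, 22, 23], as does the likelihood theory of [4]. The degree-based tests of [19] use a mean square of the degrees and concern a specified null model. When expected degrees are tied, the degrees are generally regarded as uninformative, and larger motifs are counted instead [2, 20].

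This article shows that the row sums count the row classes whether or not there are ties. The estimator is the order of a normal mixture fitted to the row sums (Section 3). After a short identifiability result (Section 4), we prove that it is consistent under every fixed latent position model, with no separation assumption and no relation between $n$ and $d$ (Section 5). If the rows have no finite class structure, it diverges. The two marginals therefore detect every departure from a block model of given size, within the fixed latent position models.

The second objective is to find out what else the marginals determine (Section 6). For graphs, Sós asked in 2012 whether the laws of the number of edges, at all sizes, determine the model. Positive answers were published for constant kernels [7] and for some two-class models [6]. For row sums and for edge counts, we characterize all polynomials in pattern densities that are identified over the class of all models. The only ones are those that can be written directly from the marginal probabilities. Thus the answer to Sós's question is negative, and it fails for every polynomial functional for which it could fail. All proofs are in the appendices.

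## 2 Notations and model

A *model* is a triple $\theta=(\pi,\rho,\alpha)$. Here $\pi$ and $\rho$ are probability measures on standard Borel spaces $\mathcal Z$ and $\mathcal W$, and $\alpha:\mathcal Z\times\mathcal W\to[0,1]$ is measurable. Row positions $Z_i\sim\pi$ and column positions $W_j\sim\rho$ are drawn independently. Given these, the entries $X_{ij}$ are independent Bernoulli variables with parameters $\alpha(Z_i,W_j)$. The row sums of the $n\times d$ matrix are denoted by $X_{i+}$.

The model does not depend on $(n,d)$, which is what "dense" means here. By the Aldous–Hoover theorem [1], every infinite binary array that is exchangeable in its rows and in its columns is a mixture of such models. Two models are *equivalent* if they give the matrix the same law for all $(n,d)$.

The *profile* of a position $z$ is $\alpha_z=\alpha(z,\cdot)\in L^2(\rho)$, and its mean is $\tau(z)=\int\alpha_z\,d\rho$. The *number of row classes* $g^\star\in\mathbb N\cup\{\infty\}$ is the number of support points of the law of $\alpha_{Z_1}$. When it is finite, the masses of these points are the *class proportions*. The number of column classes $m^\star$ is defined symmetrically. The model is equivalent to an LBM exactly when both are finite.

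A *graph model*, or graphon, is a pair $(\pi,\alpha)$ with $\alpha$ symmetric on $\mathcal Z^2$. Vertices $i<j$ are joined independently with probability $\alpha(Z_i,Z_j)$. The number of classes is defined as above with $\rho=\pi$, and $N_n$ is the number of edges on $n$ vertices.

We write $\mathcal G_k$ for the set of mixtures of at most $k$ normal laws, where zero variances are allowed. The Lévy distance between distribution functions is
$$L(F,F')=\inf\{\epsilon>0:\ F(x-\epsilon)-\epsilon\le F'(x)\le F(x+\epsilon)+\epsilon\ \text{ for all }x\}.$$

## 3 Counting the classes

### 3.1 Main ideas

Given $Z_i=z$, the sum $X_{i+}$ is binomial with parameters $d$ and $\tau(z)$. This suggests that classes with the same mean cannot be told apart. But all rows share the same columns, so the histogram of the row sums estimates their law *conditionally on the column positions*. Set
$$G_d(z)=\frac1{\sqrt d}\sum_{j=1}^d\big(\alpha(z,W_j)-\tau(z)\big),\qquad \sigma_d^2(z)=\frac1d\sum_{j=1}^d\alpha(z,W_j)\big(1-\alpha(z,W_j)\big).$$
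The conditional law of $X_{i+}/\sqrt d$ is close to
$$M_d=\int\mathcal N\big(\sqrt d\,\tau(z)+G_d(z),\ \sigma_d^2(z)\big)\,\pi(dz).\tag{1}$$
The term $G_d(z)$ is a random projection of the whole profile $\alpha_z$, and it has the same order as the noise. That one random projection can suffice for a test is known in another context [8].

Consider the case excluded in [3, Section 4], with $\pi=\rho=(\frac12,\frac12)$ and $\alpha=\begin{pmatrix}a&b\\ b&a\end{pmatrix}$, $a\ne b$. After centering, $M_d$ converges in law to
$$\tfrac12\mathcal N(\Delta\xi,\sigma^2)+\tfrac12\mathcal N(-\Delta\xi,\sigma^2),\qquad \Delta=\tfrac{a-b}2,\quad \sigma^2=\tau(1-\tau)-\Delta^2,$$
where $\xi$ is standard normal. There are two components almost surely, although they overlap. When $|\xi|<1$, the total variance is smaller than the binomial variance. The components must therefore have free variances, and a binomial mixture would not fit.

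For general models there is a further difficulty. A continuous mixture of normal laws can equal a finite one, since a normal law is itself a mixture of narrower ones. Lemma 2 in Appendix C shows that the random projection avoids this almost surely.

### 3.2 Algorithm

**Input:** the row sums and a threshold $S>0$.

1. Form the empirical law $\widehat F$ of $X_{1+}/\sqrt d,\dots,X_{n+}/\sqrt d$.
2. Let $\widehat g$ be the least $k$ for which some $\mu\in\mathcal G_k$ satisfies $L(\widehat F,\mu)<S$.
3. Let $\widehat\pi$ be the weights of such a mixture, in decreasing order.

**Output:** $\widehat g$ and $\widehat\pi$.

Since $\widehat F\in\mathcal G_n$, the algorithm stops. Once the sums are computed, step 2 is a univariate fit with $3k-1$ parameters for each $k$. The same algorithm applied to the column sums gives $\widehat m$. Minimum distance rules of this type are classical for independent samples from a fixed mixture [10, 15].

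## 4 Identifiability of the block models

No condition on the class means is needed for identifiability from the row sums.

**Proposition 1.** *Suppose that the row profile of $\theta$ takes countably many values. Any model whose vector of row sums has the same law as under $\theta$, for all $(n,d)$, is equivalent to $\theta$.*

The proof is in Appendix A. This statement concerns laws. The next section concerns one observed matrix.

## 5 Consistency

### 5.1 A non-asymptotic upper bound

**Theorem 1 (Overestimation).** *For every model, every $(n,d)$ and every $S>d^{-1/4}$,*
$$\mathbb P(\widehat g>g^\star)\le 2\exp\big(-2n(S-d^{-1/4})^2\big).$$

The proof is in Appendix B.

### 5.2 Consistency of the estimators

**Theorem 2 (Consistency).** *Fix any model. Let $\min(n,d)\to\infty$ and $S=S_{n,d}\to0$.*

1. *For every integer $k<g^\star$, $\mathbb P(\widehat g\le k)\to0$. In particular, $\widehat g\to\infty$ in probability if $g^\star=\infty$.*
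2. *If $g^\star<\infty$ and $\sqrt n\,(S-d^{-1/4})\to+\infty$, then $\mathbb P(\widehat g=g^\star)\to1$, and $\widehat\pi$ converges in probability to the ordered class proportions.*

The proof is in Appendix C. The threshold $S=d^{-1/4}+\sqrt{\log(n)/n}$ is valid for all models and all shapes of the matrix.

**Remark 1 (Goodness of fit).** Take $S=d^{-1/4}+\sqrt{\log(2/\eta)/(2n)}$, and reject the hypothesis $g^\star\le g$ when $\widehat g>g$. This test has level at most $\eta$ for all $(n,d)$. Its power tends to one under every fixed model with $g^\star>g$. Together with the same test on the columns, it tests the LBM with at most $g$ row classes and $m$ column classes against all other models, at level at most $2\eta$.

The result carries over to graphs.

**Corollary 1 (Degree sequences).** *Fix a graph model and observe $n$ vertices. Apply the algorithm to the degrees of the first $r=\lfloor n^{1/3}\rfloor$ vertices, with $d=n-r$ and $S=n^{-1/7}$. Then $\widehat g$ converges in probability to the number of classes, finite or infinite. If this number is finite, $\widehat\pi$ is consistent.*

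## 6 Identifiability beyond block models

### 6.1 The identified functionals

We treat two settings together.

| | Setting (R) | Setting (E) |
|---|---|---|
| Models | matrix models | graph models |
| Marginal laws | laws of $(X_{1+},\dots,X_{n+})$, all $n,d$ | laws of $N_n$, all $n$ |
| Patterns | bipartite graphs on rows and columns | simple graphs |
| Signature | number of columns, multiset of row degrees | numbers of vertices and of edges |

In (R), isomorphisms send rows to rows. The *density* $t(H,\theta)$ is the probability that all edges of the pattern $H$ are present on a given set of vertices, and $|H|$ is the number of vertices. Densities are multiplicative over connected components.

A *polynomial functional* is a polynomial in finitely many densities. Equivalently, it is the expectation of a statistic of a sample of fixed size. It is *identified* if it takes the same value on any two models with the same marginal laws.

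For a signature $\mathfrak s$, put
$$c_{\mathfrak s}(\theta)=\sum_H\frac{t(H,\theta)}{|\mathrm{Aut}\,H|},$$
where the sum is over the isomorphism classes of connected patterns with signature $\mathfrak s$. These sums are polynomials in the marginal probabilities (Lemma 5), so they are identified for an elementary reason.

Let $\mathbf t_K(\theta)$ be the vector of the densities of the connected patterns with $2$ to $K$ vertices, up to isomorphism. The directions that leave every $c_{\mathfrak s}$ unchanged form the space
$$\mathcal V_K=\Big\{\delta:\ \sum_{H\text{ of signature }\mathfrak s}\delta_H/|\mathrm{Aut}\,H|=0\ \text{ for all }\mathfrak s\Big\}.$$

The *direct sum* $\bigoplus_i\mu_i\theta_i$ assigns each row, column or vertex independently to the model $\theta_i$ with probability $\mu_i$. It has no edges between different summands. For connected $H$ with $|H|\ge2$,
$$t\Big(H,\bigoplus_i\mu_i\theta_i\Big)=\sum_i\mu_i^{|H|}\,t(H,\theta_i).\tag{2}$$

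For block models, Proposition 1 shows that the row sums of large matrices constrain small patterns far more than the sums $c_{\mathfrak s}$ do. For general models, no further equation holds.

**Theorem 3 (Maximal non-identifiability).** *In each of the settings (R) and (E) there is a model $\theta^\circ$ with the following property. Let $\theta$ be any model, let $0<\varepsilon\le1$, and put $\tilde\theta=(1-\varepsilon)\theta\oplus\varepsilon\theta^\circ$. For every $K$, the set*
$$\{\mathbf t_K(\theta'):\ \theta'\text{ has the same marginal laws as }\tilde\theta\text{ at all sizes}\}$$
*is a neighbourhood of $\mathbf t_K(\tilde\theta)$ in the affine space $\mathbf t_K(\tilde\theta)+\mathcal V_K$.*

**Corollary 2 (Identified functionals).** *In each of the settings (R) and (E):*

1. *A polynomial functional is identified if and only if it is a polynomial in finitely many marginal probabilities.*
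2. *The density of a connected pattern is identified if and only if no other connected pattern has the same signature.*

*In (E), the connected graphs with identified density are exactly the complete graphs and the complete graphs minus one edge.*

The proofs are in Appendix D. For instance, row sums do not identify the density of the 6-cycle, which has the same signature as the pattern with rows $\{1,2\},\{1,2\},\{2,3\}$.

### 6.2 Main idea and an example

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$. For $\lambda\in(-1,1)$, define the unit vectors
$$b_{00}=e_1,\quad b_{11}=\lambda e_1+\sqrt{1-\lambda^2}\,e_2,\quad b_{10}=e_3,\quad b_{01}=-\lambda e_3+\sqrt{1-\lambda^2}\,e_4 .$$
They satisfy
$$\langle b_v,b_{v'}\rangle=\mathbf 1_{\{v=v'\}}+\lambda(v_1-v_1')(v_2-v_2').\tag{3}$$
Let $\nu_\lambda$ be the law of a pair $(a,v)$ in which $v$ is uniform on $\{0,1\}^2$ and, given $v$, the point $a$ has density $1+\langle a,b_v\rangle$ with respect to the uniform law on the sphere $S^3$. Then $\mathbb E[a\mid v]=b_v/4$.

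**Lemma 1.** *Take finitely many independent pairs $(a_j,v^{(j)})\sim\nu_\lambda$ and, independently, finitely many uniform points $u_i\in S^3$. The joint law of $\sum_jv^{(j)}$ and of the Gram matrix of all the points $a_j,u_i$ does not depend on $\lambda$.*

Thus $\lambda$ is visible only if the bits can be matched with the points, and a sum destroys this matching, as in a broken sample [9].

Here is a graph model built on this lemma. Half of the vertices have a position $(a,v)\sim\nu_\lambda$, and two of them are joined with probability $(1+\langle a,a'\rangle)/2$. The other vertices form a clique, divided into classes $1$ and $2$ of mass $1/4$ each. Class $l$ is joined to $(a,v)$ exactly when $v_l=1$. By Lemma 1, the law of $N_n$ is free of $\lambda$ for every $n$. The four-vertex densities nevertheless move (Appendix D.5):

| $H$ | star | path | 4-cycle | triangle with a pendant edge |
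|---|---|---|---|---|
| $2^{14}\,\partial_\lambda t(H)$ | $3$ | $-1$ | $-4$ | $1$ |

The density of the star is $\int\tau^3d\pi$. Hence the edge counts do not even determine the limiting degree distribution.

### 6.3 Using both marginals

*Largest Gaps* processes the two marginals separately. By Proposition 1 and its transpose, their two laws identify any model with countably many classes on one side. This fails for general models.

**Theorem 4.** *There are pairwise inequivalent matrix models $\theta_\omega$, $\omega\in[0,\pi/2]$, with kernels of finite rank, such that for all $(n,d)$ neither the law of the vector of row sums nor the law of the vector of column sums depends on $\omega$.*

The proof is in Appendix E.

## 7 Conclusion and discussion

In the dense regime, the marginals of one matrix are enough to count the classes, to estimate their proportions and to reject a block model of given size. This supports their use as a model check, as suggested in [3]. The check should count mixture components, since classes with tied means need not leave any gap. Outside block models, even the exact laws of the row sums at all sizes leave most pattern densities undetermined.

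Theorem 2 is pointwise in the model. It gives no rate, and it does not cover sparse matrices or a growing number of classes. Theorem 4 concerns the two marginal laws separately. We do not know whether their *joint* law identifies every binary model.

## Appendix A. Proof of Proposition 1

Given the row positions $\mathbf Z=(Z_1,\dots,Z_n)$, the columns are independent, each with generating polynomial
$$P_{\mathbf Z}(\mathbf s)=\int\prod_{i=1}^n\big(1+(s_i-1)\alpha(Z_i,w)\big)\,\rho(dw).$$
The law of this random polynomial therefore determines the law of the matrix. Moreover,
$$\mathbb E\prod_is_i^{X_{i+}}=\mathbb E\big[P_{\mathbf Z}(\mathbf s)^d\big].\tag{4}$$
So the laws of the row sums determine the law of the bounded variable $P_{\mathbf Z}(\mathbf s)$ for each $\mathbf s\in(0,1)^n$.

Under $\theta$, the polynomial $P_{\mathbf Z}$ takes countably many distinct values $p_1,p_2,\dots$ Let $P'$ be its analogue for the second model. By Fubini's theorem, almost surely $P'(\mathbf s)\in\{p_k(\mathbf s)\}_k$ for almost every $\mathbf s$. Then $P'$ agrees with some $p_k$ on a set of positive measure, so $P'=p_k$. Finally, choose $\mathbf s$ at which the values $p_k(\mathbf s)$ are distinct. This gives $\mathbb P(P'=p_k)=\mathbb P(P_{\mathbf Z}=p_k)$ for all $k$. ∎

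## Appendix B. Proof of Theorem 1

We use two published inequalities.

- **Goldstein [13].** Let the $Y_j$ be independent and centered, with total variance $V>0$. The distribution function of $V^{-1/2}\sum_jY_j$ is within $V^{-3/2}\sum_j\mathbb E|Y_j|^3$ of the standard normal one in $L^1(\mathbb R)$.
- **Massart [18].** The empirical distribution function $F_n$ of $n$ independent variables with distribution function $F$ satisfies $\mathbb P(\|F_n-F\|_\infty\ge\delta)\le2e^{-2n\delta^2}$.

We also use the elementary bounds $L(F,F')\le\|F-F'\|_\infty$ and $L(F,F')^2\le\|F-F'\|_1$.

A centered Bernoulli variable satisfies $\mathbb E|Y|^3\le\mathrm{Var}\,Y$. So the distribution function of a sum of independent Bernoulli variables is within $1$, in $L^1$, of the normal one with the same mean and variance. Dividing the sum by $\sqrt d$ turns this bound into $d^{-1/2}$.

Given $W_1,\dots,W_d$, the variables $X_{i+}/\sqrt d$ are independent with a common law $Q$. Integrating the last bound over $z$ gives $\|Q-M_d\|_1\le d^{-1/2}$, so $L(Q,M_d)\le d^{-1/4}$. Therefore
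$$\mathbb P\big(L(\widehat F,M_d)\ge d^{-1/4}+\delta\big)\le2e^{-2n\delta^2}.\tag{5}$$
If $g^\star<\infty$, then $M_d\in\mathcal G_{g^\star}$ almost surely, and $L(\widehat F,M_d)<S$ implies $\widehat g\le g^\star$. If $g^\star=\infty$, there is nothing to prove. ∎

## Appendix C. Proof of Theorem 2: consistency

### C.1 Finite normal mixtures along a line

**Lemma 2.** *Let $Y$ and $h$ be real random variables on the same space, where $h$ is bounded and $Y$ has moments of all orders. If the law of $Y+th$ belongs to $\mathcal G_k$ for infinitely many real $t$, then the law of $h$ has at most $k$ support points.*

No independence between $Y$ and $h$ is assumed. The values of $t$ may be bounded, so the passage to $t=\infty$ has to be made algebraically.

*Proof.* **Step 1: isolating one term.** Consider a sum $f=\sum_jP_je^{q_j}$ in one variable, over a field of characteristic zero. Suppose that the $P_j$ are nonzero polynomials and that the $q_j$ are distinct polynomials without constant term. Then
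$$P_if'-(P_i'+q_i'P_i)f=\sum_{j\ne i}\big[P_iP_j'-P_i'P_j+(q_j'-q_i')P_iP_j\big]e^{q_j}.$$
Each bracket is nonzero, because its last term has the largest degree. Iterating gives the following fact.

(∗) *A ring that contains $f$ and the polynomials, and is closed under differentiation, contains for each $j$ an element $Pe^{q_j}$ with $P$ a nonzero polynomial.*

**Step 2: a generic solution.** By scaling, the law of $h+\epsilon Y$ lies in $\mathcal G_k$ for infinitely many $\epsilon$. Treat $\epsilon$ as an indeterminate and consider the identity of formal power series in $x$
$$F(x):=\sum_{r\ge0}\mathbb E[(h+\epsilon Y)^r]\frac{x^r}{r!}=\sum_{j=1}^kp_je^{q_j(x)},\qquad q_j(x)=a_jx+b_jx^2.\tag{6}$$
This is a countable system of polynomial equations in the unknowns $(p_j,a_j,b_j)$, with coefficients in $\mathbb C[\epsilon]$.

Suppose it had no solution in the algebraic closure of $\mathbb C(\epsilon)$. By the Nullstellensatz, after clearing denominators, the ideal of the equations would contain a nonzero polynomial in $\epsilon$ alone. That polynomial would vanish at each of the infinitely many values for which the system is solvable, which is impossible.

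By Puiseux's theorem, (6) thus has a solution in a field of Laurent series $\mathbb K=\mathbb C((\eta))$, where $\epsilon$ is a positive integer power of $\eta$. Merge equal $q_j$ and discard zero $p_j$.

**Step 3: the exponents have no pole.** Let $\mathcal R=\mathbb C[[x]]((\eta))$. This subring of $\mathbb K[[x]]$ contains $F$ and $\mathbb K[x]$, and it is closed under differentiation in $x$. The order in $\eta$ is additive on products, and differentiation does not decrease it.

By (∗), $f=Pe^{q_j}\in\mathcal R$ for some nonzero $P\in\mathbb K[x]$. The identity $q_j'Pf=Pf'-P'f$ shows that $q_j'$ has nonnegative order. Hence $q_j=\bar q_j+O(\eta)$, where $\bar q_j$ is a complex polynomial of degree at most two without constant term.

**Step 4: the constant term.** It follows that $e^{q_j}$ is $e^{\bar q_j}$ times a power series in $\eta$ whose coefficients are polynomials in $x$. Each $p_j$ has at most a pole of finite order. The coefficient of $\eta^0$ in (6) therefore reads
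$$\mathbb Ee^{xh}=\sum_jP_j(x)e^{\bar q_j(x)},$$
with at most $k$ terms and complex polynomials $P_j$. Again merge equal exponents and discard zero terms.

Since $h$ is bounded, the left side is an entire function of exponential type. Apply (∗) in the ring of such functions. Each $\bar q_j$ must be linear, say $\bar q_j=c_jx$. For large $N$, the operator $\prod_j(d/dx-c_j)^N$ annihilates the right side. Hence $\mathbb E[\prod_j(h-c_j)^Ne^{xh}]=0$ for all $x$. By uniqueness of Laplace transforms, $\prod_j(h-c_j)=0$ almost surely. ∎

### C.2 The limiting mixture

By the central limit theorem and the law of large numbers in the Hilbert space $L^2(\pi)$, the pair $(G_d,\sigma_d^2)$ converges in law to $(G,\sigma^2)$. Here $\sigma^2(z)=\int\alpha_z(1-\alpha_z)\,d\rho$, and $G$ can be represented as
$$G(z)=\sum_i\xi_i\langle\alpha_z,\phi_i\rangle .$$
The $\xi_i$ are independent standard normal variables, and $(\phi_i)$ is any orthonormal basis of the centered functions in $L^2(\rho)$.

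Let $A$ be a level set of $\tau$ with $\pi(A)>0$, and put $\pi_A=\pi(\cdot\mid A)$. Let $g_A$ be the number of support points of the law of the profile under $\pi_A$, and set
$$M^A=\int\mathcal N\big(G(z),\sigma^2(z)\big)\,\pi_A(dz).$$

**Lemma 3.** *For $1\le k<g_A$, we have $\mathbb P(M^A\in\mathcal G_k)=0$.*

*Proof.* Take $k+1$ support points. They have the same mean, so their differences are nonzero centered functions. We can thus choose $\phi_1$ so that their inner products with $\phi_1$ are distinct. The function $h(z)=\langle\alpha_z,\phi_1\rangle$ is bounded, and its law under $\pi_A$ has at least $k+1$ support points.

Write $G=\xi_1h+G^\perp$, with $G^\perp$ independent of $\xi_1$. Each $G^\perp(z)$ is a centered normal variable of variance at most $1/4$. So, almost surely, $G^\perp\in L^r(\pi)$ for all finite $r$.

Fix such a $G^\perp$. Then $M^A$ is the law of $Y+\xi_1h(Z)$, where $Y=G^\perp(Z)+\sigma(Z)\xi'$, $Z\sim\pi_A$, and $\xi'$ is an independent standard normal variable. By Lemma 2, this law is in $\mathcal G_k$ for only finitely many values of $\xi_1$. These values have probability zero. ∎

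There are at most countably many pairs $(A,k)$. Call a realization of $G$ *generic* if it avoids all the null events of Lemma 3.

**Lemma 4.** *Let $d\to\infty$ along a sequence. Suppose that deterministic pairs $(G_d,\sigma_d^2)$ converge in $L^2(\pi)^2$ to $(G,\sigma^2)$, with $G$ generic, and define $M_d$ by (1). If $\mu_d\in\mathcal G_k$ and $L(\mu_d,M_d)\to0$, then $k\ge g^\star$. If $k=g^\star$, the ordered weights of $\mu_d$ converge to the ordered class proportions.*

*Proof.* It suffices to argue along a subsequence of an arbitrary subsequence. We may assume that the weights of $\mu_d$ converge to $p_1,\dots,p_k$. Any sequence of normal laws has a subsequence that converges vaguely to a normal law or to zero. Also, $\mu_d$ and $M_d$ have the same vague limits after any common translations or contractions.

First divide the variable by $\sqrt d$. Then $M_d$ converges to the law of $\tau(Z_1)$. This law is thus a finite normal mixture carried by $[0,1]$, so it has finite support. Let $A$ range over the corresponding level sets, with values $\tau_A$. Then $\sum_Ag_A=g^\star$.

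Next translate by $-\sqrt d\,\tau_A$, without rescaling. Then $M_d$ converges vaguely to $\pi(A)M^A$. Along a further subsequence, this gives
$$\pi(A)M^A=\sum_{j\in J_A}p_j\mathcal N_j ,$$
where $J_A$ is the set of components whose translates converge to a normal law $\mathcal N_j$. The translations for different $A$ move infinitely far apart, so the sets $J_A$ are disjoint. Genericity gives $|J_A|\ge g_A$, and hence $k\ge g^\star$.

If $k=g^\star$, then $|J_A|=g_A$. The last display and the definition of $M^A$ are then two representations with the least possible number of components. Distinct normal laws are linearly independent, so the two lists of weights coincide. ∎

### C.3 End of the proof

By (5) and $S\to0$, there is a deterministic sequence $\epsilon_{n,d}\to0$ such that, with probability tending to one, the fitted mixture is at distance less than $\epsilon_{n,d}$ from $M_d$.

Fix $k<g^\star$. Let $B_{n,d}$ be the event that some $\mu\in\mathcal G_k$ satisfies $L(\mu,M_d)<\epsilon_{n,d}$. It depends only on $(G_d,\sigma_d^2)$. By Skorokhod's representation theorem, we may assume that these pairs converge almost surely. By Lemmas 3 and 4, $B_{n,d}$ then occurs only finitely often, almost surely. So $\mathbb P(B_{n,d})\to0$, which proves part 1.

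Part 1 and Theorem 1 give $\mathbb P(\widehat g=g^\star)\to1$. For the proportions, repeat the argument with $k=g^\star$, and require in $B_{n,d}$ that the ordered weights of $\mu$ be farther than a fixed distance from the class proportions. ∎

*Proof of Corollary 1.* The edges between the first $r$ vertices and the other $d$ form a matrix from the model $(\pi,\pi,\alpha)$. Its row sums differ from the degrees by at most $r$. This changes $\widehat F$ by at most $r/\sqrt d=O(n^{-1/6})$ in Lévy distance. By (5), $L(\widehat F,M_d)=O_{\mathbb P}(n^{-1/6})=o_{\mathbb P}(S)$. This excludes overestimation as in Appendix B, and the argument above applies unchanged. ∎

## Appendix D. Proof of Theorem 3 and Corollary 2

### D.1 Two preliminary facts

*Proof of Lemma 1.* Put $(V_1,V_2)=\sum_jv^{(j)}$, and let $\Phi$ be a bounded function of the Gram matrix. For real $s_1,s_2$,
$$\mathbb E\big[\Phi\,s_1^{V_1}s_2^{V_2}\big]=\int\Phi\prod_j\tfrac14\big[(1+s_1)(1+s_2)+\langle a_j,B\rangle\big].$$
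The integral is over independent uniform points, and $B=b_{00}+s_1b_{10}+s_2b_{01}+s_1s_2b_{11}$. Rotating all the points shows that the integral depends on $B$ only through its norm. By (3),
$$\|B\|^2=(1+s_1^2)(1+s_2^2)+2\lambda s_1s_2-2\lambda s_1s_2,$$
which is free of $\lambda$. It remains to compare coefficients in $(s_1,s_2)$. ∎

**Lemma 5.** *The functionals $c_{\mathfrak s}$ and the marginal probabilities generate the same algebra. In particular, two models have the same marginal laws if and only if all their $c_{\mathfrak s}$ agree.*

*Proof.* In (E), $\mathbb E\binom{N_n}{e}$ is the sum of $t(H)$ over the labelled graphs with $n$ vertices and $e$ edges. In (R), $\mathbb E\prod_i\binom{X_{i+}}{r_i}$ is the sum of $t(H)$ over the labelled $n\times d$ patterns with row degrees $r_i$. At each size, these moments and the marginal probabilities are linear functions of each other.

Group the patterns according to the partition of their vertices into components. Each moment becomes a positive multiple of the corresponding $c_{\mathfrak s}$, plus a polynomial in the $c_{\mathfrak s'}$ with fewer vertices. Induction on the number of vertices concludes. ∎

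### D.2 Slides

Call two vertices $x,x'$ *linked* if they are adjacent, in (E), or if they are columns adjacent to a common row $o$, in (R). Let $y\notin\{x,x'\}$ be adjacent to $x$ but not to $x'$. The *slide* $yx\to yx'$ replaces the first edge by the second. Slides are reversible, and they preserve connectivity and signature. For graphs the next lemma is known [16]; we prove both cases.

**Lemma 6.** *Two connected patterns with the same signature are related by slides, up to isomorphism.*

*Proof.* **Setting (E).** Fix a vertex $r$. If $y$ is at distance two from $r$ through $x$, slide $yx\to yr$. After repeating this, $r$ is adjacent to all other vertices.

Now let $yx$ be an edge and $yx'$ a non-edge, both avoiding $r$. The slides $yr\to yx'$ and $yx\to yr$ together replace $yx$ by $yx'$. The edges avoiding $r$ thus move like unlabelled tokens on the line graph of a complete graph. On a connected graph, any two placements of the same number of unlabelled tokens are related by moves to adjacent free sites.

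**Setting (R).** Fix a column $r$. If some row misses $r$, then by connectivity one such row $y$ shares a column $x$ with a row adjacent to $r$. Slide $yx\to yr$. After repeating this, all rows are adjacent to $r$.

In each other column, choose one edge as its *anchor*. A non-anchor edge $yx$ with $x\ne r$ can be moved to any free place $yx'$ in its row, by the slides $yr\to yx'$ and $yx\to yr$. The required links are supplied by the rows of the anchors of $x'$ and of $x$.

Up to slides and isomorphism, the pattern thus depends only on the numbers $m_y$ of anchors in the rows. These satisfy $0\le m_y\le\deg y-1$, and their sum is the number of columns minus one. Suppose that $m_y<\deg y-1$ and $m_{y'}>0$ for another row $y'$. Bring a non-anchor edge of $y$ to a column anchored in $y'$, unless one is already there, and make it the anchor. Such transfers connect all admissible vectors $(m_y)$. ∎

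### D.3 A family of models for each slide

Fix a slide $yx\to yx'$ that takes a connected pattern $H_0$ to $H_1$. In (R), fix also the linking row $o$. Define a model $\theta_\lambda$ with the following classes.

- There is one class for each vertex of $H_0$ other than $x,x'$. In (R), it lies on the same side as that vertex, and each row of class $o$ carries a uniform point $u\in S^3$.
- There is one *spherical* class, whose members carry a position $(a,v)\sim\nu_\lambda$. In (R), it is a class of columns.
- Any remaining mass consists of isolated vertices.

The class masses are free parameters. The edge probabilities, which involve further free parameters $\beta,\gamma\in[0,1]$, are as follows.

- In (E), two spherical vertices are joined with probability $(1+\langle a,a'\rangle)/2$. In (R), a row of class $o$ and a spherical column are joined with probability $(1+\langle u,a\rangle)/2$.
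- A spherical vertex is joined to class $y$ with probability $\gamma_{y,v_1}$. It is joined to any other class $l$ with probability $\gamma_{l,v_2}$, where in (R) $l$ is a row class different from $o$.
- Two non-spherical classes $l,l'$ are joined with probability $\beta_{ll'}$.

Given all positions, $N_n$ is a sum of independent Bernoulli variables. Likewise, the row sums are independent and each is such a sum. The multisets of their parameters depend only on the classes, on the Gram matrix and on $\sum_jv^{(j)}$. By Lemma 1, the marginal laws of $\theta_\lambda$ do not depend on $\lambda$.

The densities are smooth in $\lambda$. By Lemma 5, the *tangent vector* $\partial_\lambda\mathbf t_K(\theta_\lambda)|_{\lambda=0}$ belongs to $\mathcal V_K$.

**Lemma 7.** *The tangent vectors of all these families span $\mathcal V_K$.*

*Proof.* Let the linear form $\ell(\delta)=\sum_Hc(H)\delta_H/|\mathrm{Aut}\,H|$ vanish on all tangent vectors, and set $c(H)=0$ for disconnected $H$. We show that $c(H_0)=c(H_1)$ for every slide on at most $K$ vertices. By Lemma 6, $c$ is then constant on the connected patterns of each signature, so $\ell$ vanishes on $\mathcal V_K$.

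Consider the family attached to the slide. The quantity $\ell(\mathbf t_K(\theta_\lambda))$ is a polynomial in the class masses. Take the coefficient of the square of the spherical mass times the product of the other class masses. It equals
$$\frac12\sum_Hc(H)\,\mathbb P(\text{all edges of }H\text{ are present}).$$
Here $H$ ranges over the labelled patterns on the vertex set of $H_0$, the vertices $x,x'$ are spherical, and every other vertex lies in its own class. The derivative of this expression at $\lambda=0$ vanishes for all $\beta,\gamma$.

Only the patterns that contain the link contribute to the derivative. The link is the edge $xx'$ in (E), and the two edges $ox,ox'$ in (R). Given the bits $v,v'$ of $x,x'$, it is present with probability
$$\tfrac12+\tfrac1{32}\langle b_v,b_{v'}\rangle\ \text{ in (E)},\qquad\tfrac14+\tfrac1{256}\langle b_v,b_{v'}\rangle\ \text{ in (R)}.$$
By (3), the derivative of $\langle b_v,b_{v'}\rangle$ is $(-1)^{v_1+v_2}$ if $v'=(1,1)-v$, and zero otherwise. Hence
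$$\sum_{H\text{ containing the link}}c(H)\sum_{v\in\{0,1\}^2}(-1)^{v_1+v_2}\,m(H,v)=0.\tag{7}$$
Here $m(H,v)$ is the monomial in $\beta,\gamma$ given by the edges of $H$ outside the link, when $x$ has bits $v$ and $x'$ has the complementary bits.

For fixed $v$, this monomial determines $H$. Let $H^*$ denote $H$ with $x$ and $x'$ exchanged. Since only $y$ reads the first bit,
$$m(H_0,00)=m(H_0^*,11)=m(H_1,10)=m(H_1^*,01).$$
The coefficient of this monomial in (7) is $2c(H_0)-2c(H_1)$, which must vanish. ∎

### D.4 End of the proofs

Direct sums turn a spanning family of directions into an open set, as in Erdős, Lovász and Spencer [11].

*Proof of Theorem 3.* For each $K$, choose finitely many families whose tangent vectors form a basis of $\mathcal V_K$. Give each of them the same weight $\mu_K>0$, so that the total weight over all $K$ is one. Let $\theta^\circ$ be the direct sum of all these families at $\lambda=0$.

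Fix $K$. Inside $\tilde\theta$, vary the parameters $\lambda$ of the families of level $K$ independently. By (2), every $c_{\mathfrak s}$ stays constant, so all marginal laws stay constant by Lemma 5.

We obtain a smooth map into $\mathbf t_K(\tilde\theta)+\mathcal V_K$. Its partial derivatives at the origin are the chosen basis vectors, with coordinate $H$ multiplied by $(\varepsilon\mu_K)^{|H|}$. This scaling is an automorphism of $\mathcal V_K$, because the signature determines $|H|$. By the inverse function theorem, the image contains a neighbourhood of $\mathbf t_K(\tilde\theta)$. By Lemma 5, the whole set in the statement lies in this affine space. ∎

*Proof of Corollary 2.* A polynomial in marginal probabilities is clearly identified. Conversely, let $\Phi(\mathbf t_K(\cdot))$ be identified, where $\Phi$ is a polynomial. By Theorem 3, $\Phi$ is constant on a nonempty open subset of $\mathbf t_K(\tilde\theta)+\mathcal V_K$, and hence on all of it. Letting $\varepsilon\to0$ shows that $\Phi$ is constant on $\mathbf t_K(\theta)+\mathcal V_K$ for every $\theta$.

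Let $\Pi$ be a linear projection with kernel $\mathcal V_K$. Then $\Phi(\mathbf t_K(\theta))=\Phi(\Pi\mathbf t_K(\theta))$, and $\Pi\mathbf t_K(\theta)$ is a linear function of finitely many $c_{\mathfrak s}(\theta)$. Lemma 5 gives part 1.

If $H$ is the only connected pattern with its signature, then $t(H,\cdot)$ is a multiple of $c_{\mathfrak s}$. Otherwise $\mathcal V_{|H|}$ contains a vector with $\delta_H\ne0$, and Theorem 3 applies. This gives part 2.

Finally, let $H$ be the only connected graph with its numbers of vertices and edges. By the proof of Lemma 6, it has a vertex $r$ adjacent to all others. Call a third vertex *private* for an edge $xx'$ if it is adjacent to exactly one of $x,x'$.

Suppose an edge had at least two private vertices. Slides could attach all of them to $x$, or all but one. The two resulting graphs have different sums of squared degrees, which is a contradiction. So each edge has at most one private vertex.

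Applied to the edges at $r$, this shows that the missing edges form a matching. Two missing edges $xy$ and $x'y'$ would give the edge $xx'$ two private vertices. Hence at most one edge is missing. The converse is immediate. ∎

### D.5 The example of Section 6.2

Expand a four-vertex density according to the classes of the vertices. A term that reads at most one of the two bits does not depend on $\lambda$. Indeed, averaging $b_v$ over the other bit gives two vectors whose Gram matrix is free of $\lambda$. A term with at most one position $(a,v)$ does not depend on $\lambda$ either.

The remaining terms have two vertices with positions $(a,v)$, one vertex in class 1 and one in class 2. By (3), such a term depends on $\lambda$ only if the first two vertices form an edge and the other two are private for it. Counting both assignments of the classes, this edge contributes
$$\pm\,2\cdot\tfrac1{64}\cdot\tfrac1{16}\cdot\tfrac1{32}=\pm2^{-14}$$
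to the derivative. The sign is positive exactly when both private vertices are attached to the same end. Counting such edges gives the table.

## Appendix E. Proof of Theorem 4

**The models.** Identify $S^3$ with the unit quaternions, so that $e_1=1$ and $e_2=\mathbf i$. Put $\zeta=\cos\omega+\mathbf j\sin\omega$. Each row and each column has a uniform class in $\{0,1,2\}$ and a vector $\phi\in\mathbb R^{12}$, drawn as follows.

- A row or column of class $0$ has $\phi=(p,q,p\zeta q)$, with $p,q$ independent and uniform on $S^3$.
- A column of class $l\in\{1,2\}$ has $\phi=(p,0,0)$, where $p$ has density $1+\langle p,e_l\rangle$.
- A row of class $k\in\{1,2\}$ has $\phi=(0,q,0)$, where $q$ has density $1+\langle q,e_k\rangle$.

The kernel is
$$\alpha=\beta_{kl}+\epsilon\langle\phi,\phi'\rangle,\qquad(\beta_{kl})_{0\le k,l\le2}=\frac14\begin{pmatrix}1&1&1\\1&2&1\\1&1&3\end{pmatrix},\qquad\epsilon=\frac1{100}.$$

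**The marginal laws.** By (4), it suffices to show that the law of $P_{\mathbf Z}(\mathbf s)$ is free of $\omega$. Condition on the row classes and on all the $q_i$. Let $\mathbf p$ be the list of the points $p_i$ of the rows of class $0$. Splitting the integral according to the column class gives
$$3P_{\mathbf Z}(\mathbf s)=C_\zeta(\mathbf p)+(c_1+c_2)A_0(\mathbf p)+\langle A(\mathbf p),c_1e_1+c_2e_2\rangle .$$
Here $C_\zeta$ is the contribution of the columns of class $0$. The constant $c_l$ is the product of $1+(s_i-1)\beta_{k_il}$ over the rows of class $k_i\neq0$. Finally,
$$A_0=\int\Psi(p)\,dp,\qquad A=\int p\,\Psi(p)\,dp,\qquad\Psi(p)=\prod_{i\text{ of class }0}\Big(1+(s_i-1)\big(\tfrac14+\epsilon\langle p_i,p\rangle\big)\Big).$$

Let $h$ be an independent uniform unit quaternion, and replace every $p_i$ by $hp_i\bar\zeta$. This preserves the law of $\mathbf p$. The map $p\mapsto hp\bar\zeta$ is an isometry, and making the same substitution in the integrals gives
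$$C_\zeta(h\mathbf p\bar\zeta)=C_1(\mathbf p),\qquad A_0(h\mathbf p\bar\zeta)=A_0(\mathbf p),\qquad A(h\mathbf p\bar\zeta)=hA(\mathbf p)\bar\zeta .$$
Given $\mathbf p$, the last vector is uniform on the sphere of radius $\|A(\mathbf p)\|$, whatever $\zeta$ is. This proves the claim for the row sums. For the column sums, exchange the roles of $p$ and $q$ and use the map $q\mapsto\bar\zeta qh$.

**Inequivalence.** Call a bounded function of the row position *observable* if its value at each row is almost surely a function of the infinite matrix, by a rule that does not depend on $\omega$. Use the same term for columns.

If $f$ is observable on columns, then $z\mapsto\int\alpha(z,w)f(w)\,\rho(dw)$ is observable on rows. Indeed, its value at row $i$ is the limit of $d^{-1}\sum_{j\le d}X_{ij}f(W_j)$. The same holds from rows to columns. We apply this operation three times.

1. Start with $f=1$. The result is within $0.03$ of $1/4$, $1/3$ or $5/12$, according to the class. So the classes are observable on both sides.
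2. Apply the operation to the indicators of the classes $l=1,2$. This shows that $\langle p,e_l\rangle$ is observable on rows of class $0$, and that $\langle q,e_l\rangle$ is observable on columns of class $0$.
3. Apply it to these functions, extended by zero. On class $0$ of the opposite side, the result is $\epsilon/12$ times the same function.

It follows that $f=\langle p,1\rangle\langle q,\mathbf i\rangle$ on rows of class $0$ and $f'=\langle p,\mathbf i\rangle\langle q,1\rangle$ on columns of class $0$, both extended by zero, are observable. The law of the matrix therefore determines
$$\mathbb E\big[f(Z_1)X_{11}f'(W_1)\big]=\frac\epsilon9\Big\langle\frac{\zeta\mathbf i}{16},\frac{\mathbf i\zeta}{16}\Big\rangle=\frac{\epsilon\cos2\omega}{2304}.$$
This expression is injective on $[0,\pi/2]$. ∎

The construction is in the spirit of Tutte's rotors [12], in which a symmetric part of a graph is turned over without changing a generating polynomial.
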